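\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tth}{\tilde\theta}

\title{The price of uniform replay in drifting least squares regression,\\ with application to bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Korda, Prashanth and Munos proposed replacing the regression solver in a bandit algorithm by gradient steps on samples drawn uniformly from the past, which saves a factor of the dimension $d$ per round. They left open what this costs when the regression problem is not strongly convex. We determine the cost, both for their estimator and for the best method that receives its rewards in the same way. In fixed dimension and up to logarithms, LinUCB run on their regularised iterate has worst-case regret of order $T^{4/5}$ over $T$ rounds under the best regular tuning. The best symmetric exploration bonus gives $T^{3/4}$. For arbitrary learners with two arms and $m$ uniform draws per round, the minimax regret is $\Theta(\sqrt{dT\log T}+d\sqrt{T/m}\,\log T)$ when $2\le d\le T^{1/4}$, and $\Theta(T^{3/4}+T^{5/6}m^{-1/6})$ when $d>\sqrt T$. In the first regime, order $d\log T$ draws per round are therefore necessary and sufficient to match a learner that sees every reward. This cancels the factor $d$ that gradient steps save. The minimax rates rest on a sharp bound for tracking the drifting least squares solution, which needs no eigenvalue assumption.
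\end{abstract}

\section{Introduction}
A linear bandit algorithm chooses features $x_n\in\mathbb R^d$ and earns rewards $y_n=x_n\tr\theta^*+\xi_n$. Most such algorithms base their choices on the regularised least squares solution
\begin{equation}\label{eq:ridge}
\tth_n=A_n^{-1}\sum_{i=1}^n x_iy_i,\qquad A_n=I+\sum_{i=1}^n x_ix_i\tr,
\end{equation}
which drifts as data arrive and costs $O(d^2)$ per round to maintain. \citet{kpm} track regularised solutions of this kind at cost $O(d)$. Their fRLS-GD scheme draws $i_n$ uniformly from $\{1,\dots,n\}$ and sets
\begin{equation}\label{eq:gd}
\theta_n=\theta_{n-1}+\gamma_n\big((y_{i_n}-\theta_{n-1}\tr x_{i_n})x_{i_n}-\lambda_n\theta_{n-1}\big).
\end{equation}
For $\lambda_n=0$ they give a tracking bound of order $n^{-1/2}$, up to logarithms, provided that the smallest eigenvalue of $n^{-1}\sum_i x_ix_i\tr$ stays away from zero. LinUCB \citep{li2010} cannot ensure this condition. They therefore study its combination with \eqref{eq:gd} by experiment, and leave the analysis open.

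In \eqref{eq:gd} a reward affects the algorithm only once its index has been drawn. We call any algorithm with this property a \emph{replay learner}, and allow it $m$ uniform draws per round. The GD and SAG variants of LinUCB in \citet{kpm} are replay learners with $m=1$. We ask how well \eqref{eq:gd} can do, and how much could be gained by putting any other computation in its place.

First, we determine how well a replay learner can track \eqref{eq:ridge}. For long horizons, the best possible cumulative error in the least squares objective is of order $(d/m)\log T$ (Theorem~\ref{thm:track}).

Second, we find the minimax regret of replay learners up to constant factors (Theorem~\ref{thm:minimax}). With one draw per round and $2\le d\le T^{1/4}$ it is $\Theta(d\sqrt T\log T)$, whether there are two arms or infinitely many. A learner that sees every reward can achieve $\sqrt{dT\log T}$ with two arms, and matching this takes $m=\Omega(d\log T)$. In high dimension, restricting the learner to one draw per round raises the exponent of $T$ from $3/4$ to $5/6$.

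Third, we return to the iterate \eqref{eq:gd}. Inside LinUCB its regret exponent is exactly $4/5$. Squaring the confidence width lowers the exponent to $3/4$, and no symmetric bonus does better (Theorem~\ref{thm:gd}). The step sizes used for \eqref{eq:gd} in the experiments of \citet{kpm} give linear regret in the worst case.

\paragraph{Related work.}
When every reward is seen at once, the minimax regret with two arms is of order $\sqrt{dT\log T}$ in low dimension \citep{lwz,fr} and $T^{3/4}$ in high dimension \citep{al}. For arbitrary action sets, \citet{aps} obtain $O(d\sqrt T\log T)$. \citet{chou} analyse an update with a matrix step size, and remark that the LinUCB variant of \citet{kpm} comes with no regret bound. \citet{jpw} and \citet{mav} study the tracking of growing problems by algorithms that choose which samples to read.

In reinforcement learning, the number of updates per new sample is called the replay ratio \citep{fedus}. \citet{zs} observed empirically that a large buffer postpones the effect of new data. Replay is indeed a form of delayed feedback, but the delay bounds known to us do not give our rates. \citet{howson} obtain $\tilde O(d\sqrt T+d^{3/2}\E\tau)$ for i.i.d.\ delays $\tau$. For $m=1$, however, reward $i$ is still unseen at time $n$ with probability $(i-1)/n$, so typical delays are of order $T$. \citet{szm} pay the $q$-quantile of the delay, together with a factor $q^{-1/2}$ on the statistical term. Here that quantile is of order $qT$, so a bound of this form yields only $T^{2/3}$.

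We use several known devices. Inverse gap weighting is due to \citet{al}, and its analysis follows \citet{fr}. A squared width appears in the index of \citet{hung}. Our minimax lower bound adapts the construction of \citet{lwz}, in which features of growing length probe successive digits of $\theta^*$. Bounding an error by the variance of unread labels is the argument of \citet{egw} for static least squares.

\section{Uniform Replay for Online Least Squares}
The horizon $T\ge64$ and the integer $m\ge1$ are known. In round $n$ a replay learner sees a set $\cD_n$ and chooses $x_n\in\cD_n$. The reward $y_n$ is stored but not shown. Then $m$ indices are drawn independently and uniformly from $\{1,\dots,n\}$, and the learner is shown $(i,x_i,y_i)$ for each drawn index $i$. The learner may be randomised, and its time and memory are unlimited.

If the learner outputs $\theta_n$ at the end of round $n$, its cumulative tracking error is
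\[
\cE_T=\sum_{n=1}^T\frac1n\,\E\|\theta_n-\tth_n\|_{A_n}^2,\qquad\text{where }\|v\|_A^2=v\tr Av.
\]
The $n$th term is the expected suboptimality of $\theta_n$ for the objective $n^{-1}\big(\sum_{i\le n}(y_i-\theta\tr x_i)^2+\|\theta\|^2\big)$.

Our tracker uses each shown sample once. Let $S_{n,j}$ be the set of distinct indices shown before the $j$th draw of round $n$. Set $\theta_0=0$ and
\begin{equation}\label{eq:tracker}
\theta_n=\frac1m\sum_{j=1}^m\vartheta_{n,j},\qquad
\vartheta_{n,j}=\Big(I+\sum_{i\in S_{n,j}}x_ix_i\tr\Big)^{-1}\sum_{i\in S_{n,j}}x_iy_i .
\end{equation}

\paragraph{Results}
An \emph{instance} consists of a parameter, action sets and a noise law that satisfy the following.
\begin{description}
\item[(A1)] $\|\theta^*\|\le1$. The sets $\cD_n$ are nonempty compact subsets of the unit ball, fixed in advance. Each has at most $K$ elements, where $2\le K\le\infty$.
\item[(A2)] The $\xi_n$ are i.i.d., have mean zero and lie in $[-1,1]$.
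\end{description}
Throughout, $\Lambda=d\log(1+T/d)$. Note that $\Lambda\ge1$.

\begin{theorem}\label{thm:track}
(i) On every instance, and however the replay learner chooses its actions, the estimates \eqref{eq:tracker} satisfy $\cE_T\le6\Lambda/m$.

(ii) Let $n_0=\max\{d,4m\}$. There is an instance on which every replay learner has $\E\|\theta_n-\tth_n\|_{A_n}^2\ge d/(12m)$ for all $n\ge n_0$. Hence $\cE_T\ge\frac{d}{12m}\log(T/n_0)$.
\end{theorem}

\paragraph{Proof Sketch}
The difference between $\vartheta_{n,j}$ and $\tth_n$ comes from the unshown samples. In the $A_n$-norm, each contributes at most its leverage plus the squared prediction error on it. The next draw picks each of these samples with probability $1/n$. So the tracking error is controlled by the expected leverage and prediction error of the next new sample. These sum to $O(\Lambda)$ over all $mT$ draws. Appendix~\ref{app:track} gives the full proof.

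\paragraph{Rates}
The instance in (ii) cycles through an orthonormal basis, so it is well conditioned. It has $A_n\preceq(3n/d)I$ for $n\ge d$, and therefore $\E\|\theta_n-\tth_n\|^2\ge d^2/(36mn)$ for $n\ge n_0$. Thus, for fixed $m$, no replay learner has a root-mean-square error smaller than order $n^{-1/2}$, even under strong convexity.

\section{Linear Bandits with Uniform Replay}
\paragraph{Background for inverse gap weighting}
The regret of a learner is
\[
R_T=\E\sum_{n=1}^T\Big(\max_{x\in\cD_n}x\tr\theta^*-x_n\tr\theta^*\Big).
\]
Let $f$ be a score on at most $K<\infty$ actions, with maximiser $\hat x$, and let $\eta>0$. The distribution $\mathrm{IGW}_\eta(f)$ gives each $x\ne\hat x$ probability $1/(K+\eta(f(\hat x)-f(x)))$, and gives the remaining mass to $\hat x$.

Algorithm~\ref{alg} adds the \emph{square} of the LinUCB width to the estimated reward. This bonus absorbs a tracking error that is small only on average over time, which is what Theorem~\ref{thm:track} provides.

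\begin{algorithm}[h]
\caption{Replay with a squared bonus}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\beta>0$, and $\eta>0$ for the randomised version.
\For{$n=1,\dots,T$}
\State Set $f_n(x)=x\tr\theta_{n-1}+\beta\|x\|^2_{A_{n-1}^{-1}}$ for $x\in\cD_n$.
\State \emph{Greedy version:} choose a maximiser $x_n$ of $f_n$.
\State \emph{Randomised version:} draw $x_n$ from $\mathrm{IGW}_\eta(f_n)$.
\State Receive the $m$ replayed samples and compute $\theta_n$ by \eqref{eq:tracker}.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Results}
Let $R^*(T,d,K,m)$ be the infimum over replay learners of the worst-case regret over instances. We write $\asymp$ for equality up to absolute constant factors, and put $k_*=\min\{T^{1/2},(mT)^{1/3}\}$.

\begin{theorem}\label{thm:minimax}
(i) If $2\le d\le T^{1/4}$, then for every $m\ge1$ and every $2\le K\le\infty$,
\[
R^*(T,d,2,m)\asymp\sqrt{dT\log T}+d\sqrt{\frac Tm}\,\log T,
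\qquad R^*(T,d,K,1)\asymp d\sqrt T\log T .
\]
(ii) If $d>k_*$, then
\[
R^*(T,d,2,m)\asymp T^{3/4}+T^{5/6}m^{-1/6}.
\]
This rate is attained by a gradient method that uses $O(md)$ operations per round and stores $O(d)$ numbers outside the buffer.
\end{theorem}

\paragraph{Proof Sketch}
Algorithm~\ref{alg} gives the upper bounds in (i). For (ii) we use mini-batch gradient steps that ignore all but recent samples.

For the lower bounds, we hide $M$ signs in the digits of $\theta^*$ and test them one at a time, in blocks of $L\approx T/M$ rounds. Only about $mL^2/T$ rewards of a block are shown before it ends. A gap of order $M/\sqrt{mT}$ therefore goes undetected, at a total cost of $M\sqrt{T/m}$. Earlier blocks also depend on the current sign, and their rewards have had longer to appear. Their number of shown rewards grows at most linearly with their age, while their dependence on the sign decays geometrically. The constraint $\|\theta^*\|\le1$ allows $M\asymp d\log T$ in (i) and $M\asymp k_*$ in (ii). Appendix~\ref{app:minimax} gives the full proof.

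\paragraph{Dependence on $m$}
In regime (i) with two arms, replay costs only a constant factor in regret if and only if $m=\Omega(d\log T)$. A method that takes a gradient step for each draw then spends $\Omega(d^2\log T)$ operations per round. This exceeds the cost of maintaining \eqref{eq:ridge} exactly. For $d>\sqrt T$ the corresponding threshold is $m\asymp\sqrt T$. For dimensions between the two regimes, our proofs determine the two-armed minimax regret up to a factor $O(\log T)$.

\section{LinUCB with Online GD}
Now let $m=1$, and let $\theta_n$ be the iterate \eqref{eq:gd} with $\theta_0=0$. In round $n$ the algorithm plays a maximiser of $x\tr\theta_{n-1}+B_n(x)$, with ties broken arbitrarily. The bonus $B_n$ may depend on the past and on private randomness. It is \emph{symmetric} if $B_n(-x)=B_n(x)$ for all $x$. The \emph{LinUCB bonus} is
\[
B_n(x)=\kappa_n\Big(x\tr\Big(\rho_nI+\sum_{i<n}x_ix_i\tr\Big)^{-1}x\Big)^{1/2}.
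\]
A \emph{tuning} consists of deterministic sequences $\gamma_n\in(0,1/2]$ and $\lambda_n\in[0,1]$, together with $\kappa_n\ge0$ and $\rho_n\in(0,T]$ for the LinUCB bonus. All may depend on $T$ and $d$. A tuning is \emph{$a$-regular} if there are $\gamma$ and $\kappa$ such that
\[
\gamma\le\gamma_n\le a\gamma\quad\text{and}\quad\kappa\le\kappa_n\le a\kappa\qquad\text{for }T/2<n\le T.
\]
This covers constant schedules and powers of $n$, with or without logarithmic factors.

\paragraph{Results}
In the lower bounds below, $T$ is a multiple of $4$ that is large enough in terms of $a$, and $c_a>0$ depends only on $a$.

\begin{theorem}\label{thm:gd}
(i) With the LinUCB bonus, every $a$-regular tuning has $R_T\ge c_aT^{4/5}$ on some instance with $d=K=2$. Some $1$-regular tuning has $R_T=O\big(d^{2/5}(T\log T)^{4/5}\big)$ on every instance.

(ii) With any symmetric bonus, every $a$-regular tuning has $R_T\ge c_aT^{3/4}$ on some instance with $d=K=2$. With the bonus $\beta\|x\|^2_{A_{n-1}^{-1}}$, some $\beta$ and some $1$-regular tuning give $R_T=O\big(d^{1/2}T^{3/4}\log T\big)$ on every instance.
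\end{theorem}

\paragraph{Proof Sketch}
Three losses compete in (i). The iterate fluctuates by $\sqrt\gamma$, which costs $T\sqrt\gamma$. The bonus costs $\kappa\sqrt T$. The third loss occurs when a good arm first appears late. LinUCB plays it about $\kappa^2$ times, after which its bonus is spent. These plays form a fraction $\kappa^2/T$ of the buffer, and the iterate needs about $1/\gamma$ draws of them to move. The arm is therefore abandoned for about $T/(\gamma\kappa^2)$ rounds. The three losses balance at $\gamma=T^{-2/5}$ and $\kappa=T^{3/10}$.

For the upper bounds we compare $\theta_n$ with the fixed vector $\theta^*$, and measure the bias in the $A_n$-norm. The increments $\tth_n-\tth_{n-1}$, which obstruct the analysis of \citet{kpm}, then never appear. Appendix~\ref{app:gd} gives the full proof.

\paragraph{Discussion}
Part (i) gives LinUCB its exact widths, so the loss is due to the use of \eqref{eq:gd} alone. \citet{kpm} also approximate the widths, using a second recursion that is linear in the arm. If that recursion starts at zero and uses the same indices for all arms, the resulting bonus is symmetric, and the lower bound in (ii) applies. We do not prove an upper bound for those approximate widths. For the experimental step size $\gamma_n=1/(100+n)$, inequality \eqref{eq:lag} below gives regret $\Omega(T)$ with any symmetric bonus.

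\section{Conclusions}
Without strong convexity, the regularised gradient scheme of \citet{kpm} gives LinUCB sublinear regret, with optimal exponent $4/5$. A better bonus reduces the exponent to $3/4$, and a better estimator reduces it to $1/2$. The remaining loss with two arms, a factor $\sqrt{d\log T}$, is due to uniform replay itself. Our regret lower bounds use changing action sets. They do not cover methods that read the newest reward directly or compute full gradients, such as SVRG. We do not know whether the rate in Theorem~\ref{thm:minimax}(i) can be attained with $O(md)$ operations per round.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:track}}\label{app:track}
The actions of a replay learner depend on the noise only through the rewards shown. We may therefore generate $\xi_i$ when index $i$ is first drawn, which gives the following fact.
\begin{description}
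\item[(F)] At any moment, condition on the learner's randomisation, the indices drawn and the rewards shown so far. Then the noise variables of the unshown samples are i.i.d.\ with their original law.
\end{description}

\subsection*{\underline{Step 1: A potential for least squares}}
The following calculation is classical; see \citet{lw}.

\begin{lemma}\label{lem:ridge}
Let $(z_k,\omega_k)$ be a finite random sequence with $\|z_k\|\le1$ and $|\omega_k|\le1$. Suppose that at most $T$ of the $z_k$ are nonzero, and that $\omega_k$ has mean zero given $z_k$ and the earlier pairs. Put $W_k=I+\sum_{j\le k}z_jz_j\tr$ and $e_k=W_k^{-1}\sum_{j\le k}z_j(z_j\tr\theta^*+\omega_j)-\theta^*$. Then
\[
\sum_k\|z_k\|^2_{W_{k-1}^{-1}}\le2\Lambda,\qquad
\E\|e_k\|_{W_k}^2\le2\Lambda,\qquad
\E\sum_k(z_k\tr e_{k-1})^2\le4\Lambda .
\]
\end{lemma}
\begin{proof}
Let $v_k=\|z_k\|^2_{W_{k-1}^{-1}}\le1$ and $r_k=z_k\tr e_{k-1}$. We have $v_k/2\le v_k/(1+v_k)\le\log(1+v_k)$. The sum $\sum_k\log(1+v_k)$ is the log-determinant of the last $W_k$, which is at most $\Lambda$. This proves the first claim.

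Since $W_ke_k=W_{k-1}e_{k-1}+z_k\omega_k$, the Sherman--Morrison formula gives
\[
\|e_k\|_{W_k}^2=\|e_{k-1}\|_{W_{k-1}}^2+\frac{-r_k^2+2r_k\omega_k+v_k\omega_k^2}{1+v_k}.
\]
Taking expectations and summing, $\E\|e_k\|^2_{W_k}+\frac12\sum_{j\le k}\E r_j^2\le\|\theta^*\|^2+\Lambda\le2\Lambda$.
\end{proof}

Write $\delta_n=\tth_n-\theta^*$. Applied to the sequence $(x_n,\xi_n)$, the lemma gives
\begin{equation}\label{eq:full}
\sum_{n\le T}\|x_n\|^2_{A_{n-1}^{-1}}\le2\Lambda,\qquad
\E\|\delta_n\|_{A_n}^2\le2\Lambda,\qquad
\E\sum_{n\le T}(x_n\tr\delta_{n-1})^2\le4\Lambda .
\end{equation}

\subsection*{\underline{Step 2: Upper bound}}
Number the $mT$ draws in order. If draw $k$ shows an index $i$ for the first time, put $(z_k,\omega_k)=(x_i,\xi_i)$. Otherwise put $(z_k,\omega_k)=(0,0)$. By (F), Lemma~\ref{lem:ridge} applies to this sequence.

Suppose that draw $k$ is the $j$th draw of round $n$. Then $e_{k-1}=\vartheta_{n,j}-\theta^*$. Let $\mathcal U=\{1,\dots,n\}\setminus S_{n,j}$ and $U=\sum_{i\in\mathcal U}x_ix_i\tr=A_n-W_{k-1}$. The normal equations give
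\[
A_n(\tth_n-\vartheta_{n,j})=\sum_{i\in\mathcal U}x_i\xi_i-Ue_{k-1}.
\]
Let $\E_k$ denote expectation conditional on the information in (F) just before draw $k$. We have $A_n\succeq W_{k-1}$. We also have $UA_n^{-1}U\preceq U$, because $U\preceq A_n$. So (F) yields
\[
\E_k\|\tth_n-\vartheta_{n,j}\|_{A_n}^2
\le\sum_{i\in\mathcal U}\Big(\|x_i\|^2_{W_{k-1}^{-1}}+(x_i\tr e_{k-1})^2\Big)
=n\,\E_k\Big[\|z_k\|^2_{W_{k-1}^{-1}}+(z_k\tr e_{k-1})^2\Big].
\]
The equality holds because draw $k$ is uniform on $\{1,\dots,n\}$. By convexity, $\|\theta_n-\tth_n\|_{A_n}^2\le\frac1m\sum_j\|\vartheta_{n,j}-\tth_n\|_{A_n}^2$. Dividing by $n$, summing and using Lemma~\ref{lem:ridge} gives $\cE_T\le(2\Lambda+4\Lambda)/m$.

\subsection*{\underline{Step 3: Lower bound}}
Let the $\cD_n$ be singletons that cycle through an orthonormal basis. Let $\theta^*=0$, and let the noise be uniform on $\{\pm1\}$. Fix $n\ge n_0$, so that $A_n\preceq(2+n/d)I\preceq(3n/d)I$. Let $\mathcal U$ be the set of indices still unshown after round $n$.

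Given the learner's information, $\tth_n-\theta_n$ is a fixed vector plus $A_n^{-1}\sum_{i\in\mathcal U}x_i\xi_i$. By (F),
\[
\E\|\theta_n-\tth_n\|_{A_n}^2\ge\E\sum_{i\in\mathcal U}\|x_i\|^2_{A_n^{-1}}\ge\frac d{3n}\,\E|\mathcal U|.
\]
Now $P(i\in\mathcal U)=\prod_{t=i}^n(1-1/t)^m=((i-1)/n)^m$. Comparison with an integral gives $\E|\mathcal U|\ge n/(m+1)-1\ge n/(4m)$. This proves the first claim in (ii). The second follows by summing over $n$. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
The proof has four steps.
\begin{description}
\item[Step 1] converts tracking error into regret.
\item[Step 2] gives the algorithm for high dimension.
\item[Step 3] proves a lower bound with free parameters.
\item[Step 4] chooses those parameters.
\end{description}

\subsection*{\underline{Step 1: From tracking to regret}}
\begin{lemma}[\citealp{fr}]\label{lem:igw}
Let $p=\mathrm{IGW}_\eta(f)$. For every real function $\psi$ on the actions and every action $x^*$,
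\[
\psi(x^*)-\E_p\psi\le\frac{2K}\eta+\frac\eta2\,\E_p(f-\psi)^2 .
\]
\end{lemma}
\begin{proof}
The left side equals
\[
\E_p[f(\hat x)-f]+\E_p[f-\psi]+[\psi(x^*)-f(x^*)]-[f(\hat x)-f(x^*)].
\]
The first term is at most $(K-1)/\eta$. The second is at most $1/\eta+\frac\eta4\E_p(f-\psi)^2$. The third is at most $1/(\eta p(x^*))+\frac\eta4\E_p(f-\psi)^2$. Finally, $1/(\eta p(x^*))\le K/\eta+f(\hat x)-f(x^*)$. For $x^*=\hat x$ this last inequality holds because $p(\hat x)\ge1/K$.
\end{proof}

\begin{proposition}\label{prop:red}
Run Algorithm~\ref{alg} with any estimates $\theta_n$ that a replay learner can compute, with $\theta_0=0$. The greedy and randomised versions satisfy, respectively,
\begin{align}
R_T&\le4\beta\Lambda+\frac1{2\beta}\sum_{n=1}^T\E\|\theta_{n-1}-\theta^*\|^2_{A_{n-1}},\label{eq:greedy}\\
R_T&\le4\beta\Lambda+\frac{T\cE_T}{2\beta}+\frac{2KT}\eta+2\eta\Lambda .\label{eq:rand}
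\end{align}
\end{proposition}
\begin{proof}
Fix $n$, write $A=A_{n-1}$, and let $x^*$ be optimal in $\cD_n$. For all vectors $x$ and $v$,
\begin{equation}\label{eq:young}
|x\tr v|\le\beta\|x\|_{A^{-1}}^2+\varepsilon(v),\qquad\text{where }\varepsilon(v)=\|v\|_A^2/(4\beta).
\end{equation}
For the greedy version take $v=\theta_{n-1}-\theta^*$. Then
\[
{x^*}\tr\theta^*\le f_n(x^*)+\varepsilon(v)\le f_n(x_n)+\varepsilon(v)\le x_n\tr\theta^*+2\beta\|x_n\|_{A^{-1}}^2+2\varepsilon(v).
\]
Summing and using \eqref{eq:full} gives \eqref{eq:greedy}.

For the randomised version take $v=\theta_{n-1}-\tth_{n-1}$ and $\psi(x)=f_n(x)-x\tr\delta_{n-1}$. By \eqref{eq:young},
\[
x\tr\theta^*-\varepsilon(v)\le\psi(x)\le x\tr\theta^*+2\beta\|x\|^2_{A^{-1}}+\varepsilon(v).
\]
With $p=\mathrm{IGW}_\eta(f_n)$, Lemma~\ref{lem:igw} therefore gives
\[
\E_p(x^*-x)\tr\theta^*\le2\varepsilon(v)+2\beta\,\E_p\|x\|^2_{A^{-1}}+\frac{2K}\eta+\frac\eta2\,\E_p(x\tr\delta_{n-1})^2 .
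\]
The action $x_n$ has law $p$ given the entire past, including the unshown rewards. Taking expectations, summing and using \eqref{eq:full} gives \eqref{eq:rand}.
\end{proof}

Now use the tracker \eqref{eq:tracker}. By Theorem~\ref{thm:track} and \eqref{eq:full}, the sum in \eqref{eq:greedy} is at most $2T\cE_T+4T\Lambda\le16T\Lambda$. Take $\beta=\sqrt T$ in \eqref{eq:greedy}. In \eqref{eq:rand}, take $\beta=\sqrt{T/m}$ and $\eta=\sqrt{KT/\Lambda}$. We obtain
\begin{equation}\label{eq:up1}
R^*(T,d,K,m)\le\min\Big\{12\Lambda\sqrt T,\ \ 4\sqrt{KT\Lambda}+7\Lambda\sqrt{T/m}\Big\}.
\end{equation}

\subsection*{\underline{Step 2: A gradient method for high dimension}}
\begin{proposition}\label{prop:high}
For every $d$ and every finite $K$, we have $R^*(T,d,K,m)\le8T\sqrt{K/k_*}$.
\end{proposition}
\begin{proof}
Let $Q=T/k_*$. Split time into blocks $\mathcal B_1,\mathcal B_2,\dots$ of length $D=\lceil2Q\rceil\le3Q$, and put $N=\lceil T/D\rceil$. Since $k_*\ge4$, we have $N+1\le k_*/2+2\le k_*$. For the analysis, append rounds with action set $\{0\}$ until block $N+1$ is complete.

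We interleave two copies of gradient descent, as in \citet{wo}. Set $w_1=w_2=0$. During block $j$, play $\mathrm{IGW}_\eta$ with score $x\tr w_j$. During block $j+1$, accumulate
\[
g_j=\frac1{D\mu_j}\sum(y_i-x_i\tr w_j)x_i,\qquad\text{where }\mu_j=\sum_{n\in\mathcal B_{j+1}}\frac mn .
\]
The first sum runs, with multiplicity, over those draws made during block $j+1$ whose index $i$ lies in $\mathcal B_j$. Then set $w_{j+2}=w_j+g_j/2$. For $K=2$ this has the cost claimed in the theorem. For $j\le N$ we have $\mu_j\ge m/(j+1)\ge m/k_*$, so $D\mu_j\ge2T/k_*^2\ge1$.

Condition on $w_j$ and the features of block $j$. These are independent of the noise in block $j$ and of the draws in block $j+1$. Put
\[
e=w_j-\theta^*,\qquad H=\frac1D\sum_{i\in\mathcal B_j}x_ix_i\tr\preceq I,\qquad q_j=e\tr He,\qquad r_i=\xi_i-x_i\tr e .
\]
If we also condition on the noise, $g_j$ is a sum of independent terms. Its mean is $D^{-1}\sum_{i\in\mathcal B_j}r_ix_i$, and its total variance is at most $(D^2\mu_j)^{-1}\sum_{i\in\mathcal B_j}r_i^2$. Averaging over the noise gives $\E g_j=-He$ and
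\[
\E\|g_j\|^2\le q_j+\frac1D+\frac{1+q_j}{D\mu_j}\le2q_j+\frac{1+k_*/m}D .
\]
Hence $\E\|w_{j+2}-\theta^*\|^2\le\|e\|^2-q_j/2+(1+k_*/m)/(4D)$. Telescoping over odd and even $j$ separately,
\[
\sum_{j\le N}D\,\E q_j\le4D+\tfrac12(k_*+k_*^2/m)\le13Q,
\]
because $k_*^2\le T$ and $k_*^3\le mT$. The left side is the total expected squared prediction error on the actions played. Lemma~\ref{lem:igw} with $\psi(x)=x\tr\theta^*$ now gives $R_T\le2KT/\eta+13\eta Q/2$. Take $\eta=\frac12\sqrt{KT/Q}$.
\end{proof}

\subsection*{\underline{Step 3: Lower bound}}
\begin{proposition}\label{prop:low}
Let $1\le k\le d-1$ and $J\ge1$ be integers with $M=kJ\le T/2$. Suppose that
\[
0<\Delta\le\tfrac15\max\big\{\sqrt{M/T},\ M/\sqrt{mT}\big\}\qquad\text{and}\qquad4^J\Delta\sqrt k\le1 .
\]
Then $R^*(T,d,2,m)\ge T\Delta/12$.
\end{proposition}
\begin{proof}
\emph{The instances.} Let $b_0,\dots,b_k$ be orthonormal. For $\sigma\in\{\pm1\}^{k\times J}$ put
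\[
t_{ij}=2\Delta\sum_{l<j}\sigma_{il}4^{J-l},\qquad
\theta^*=\tfrac12b_0+\sum_{i=1}^kt_{i,J+1}\,b_i,\qquad
v_{ij}=4^{j-J}\big(\tfrac12b_i-t_{ij}b_0\big).
\]
Here $1\le j\le J+1$ for $t_{ij}$, and $1\le j\le J$ for $v_{ij}$. Since $|t_{ij}|\le2/(3\sqrt k)$, the vectors $\theta^*$ and $v_{ij}$ lie in the unit ball. Moreover
\begin{equation}\label{eq:mean}
v_{ij}\tr\theta^*=\Delta\sum_{l=j}^J\sigma_{il}4^{j-l}.
\end{equation}
This number has sign $\sigma_{ij}$ and absolute value at least $2\Delta/3$.

Let $L=\lfloor T/(2M)\rfloor$, so that $T/4\le ML\le T/2$. Divide the last $ML$ rounds into blocks of length $L$, indexed by $(i,j)$ in lexicographic order. In block $(i,j)$ the action set is $\{\pm v_{ij}\}$. In all earlier rounds it is $\{0\}$. The noise has density $\varphi(u)=\cos^2(\pi u/2)$ on $[-1,1]$.

\emph{Reduction to testing.} The noise is symmetric. We may therefore generate the reward for $\pm v_{ij}$ in round $n$ as $\pm Y_n$, where $Y_n=v_{ij}\tr\theta^*+\xi_n'$ and the $\xi'_n$ are i.i.d.\ with density $\varphi$. In the earlier rounds put $Y_n=\xi_n'$. Condition on all drawn indices and on the learner's randomness. Each action is then a function of the action sets so far and of the $Y_n$ shown so far, and these $Y_n$ are independent.

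Fix $(i,j)$ and flip $\sigma_{ij}$. Up to the end of block $(i,j)$ the action sets do not change. By \eqref{eq:mean}, the mean of $Y_n$ changes by $2\Delta4^{l-j}$ in block $(i,l)$ for $l\le j$, and it does not change in any other round so far.

Let $N_l$ be the number of rewards of block $(i,l)$ shown by the end of block $(i,j)$. There are $(j-l+1)Lm$ draws that could show them. Each falls in block $(i,l)$ with probability at most $2L/T$. Also $N_l\le L$. Hence
\[
\E N_l\le(j-l+1)\min\Big\{L,\frac{2mL^2}T\Big\}\le\frac{j-l+1}2\min\Big\{\frac TM,\frac{mT}{M^2}\Big\}\le\frac{j-l+1}{50\Delta^2}.
\]

\emph{The two laws are close.} Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive over products, and the total variation distance is at most $h$. The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$, with $\int((\sqrt\varphi)')^2=\pi^2/4$. So two translates of $\varphi$ at distance $u$ have $h^2\le\pi^2u^2/4$. The two conditional laws of the rewards shown by the end of block $(i,j)$ therefore satisfy
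\[
\E h^2\le\pi^2\Delta^2\sum_{l\le j}16^{l-j}\,\E N_l\le\frac{\pi^2}{50}\Big(\frac{16}{15}\Big)^2<\frac14 .
\]
Their expected total variation distance is thus at most $1/2$. For uniformly random $\sigma$, the learner plays the wrong action in each round of the block with probability at least $1/4$. Each mistake costs at least $4\Delta/3$. The average regret is therefore at least $ML\Delta/3\ge T\Delta/12$.
\end{proof}

\subsection*{\underline{Step 4: Derivation of rates in Theorem \ref{thm:minimax}}}
For (i), take $k=d-1$, $J=\lceil\frac18\log_8T\rceil$ and $\Delta=\frac18\max\{\sqrt{M/T},M/\sqrt{mT}\}$. Then $8^J\le8T^{1/8}$ and $J\le2^J\le2T^{1/24}$. It follows that $M\le2T^{7/24}\le T/2$ and
\[
4^J\Delta\sqrt k\le\frac{J4^Jk^{3/2}}{8\sqrt T}\le\frac{8^J\,T^{3/8}}{8\sqrt T}\le1 .
\]
Since $M\ge d\log T/34$, Proposition~\ref{prop:low} gives the lower bound for $K=2$, and hence for every larger $K$. Since $\Lambda\le d\log T$, inequality \eqref{eq:up1} gives both upper bounds.

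For (ii), take $J=1$, $k=\lfloor k_*\rfloor$ and $\Delta=\frac15\max\{\sqrt{k/T},k/\sqrt{mT}\}$. By the definition of $k_*$, we have $4\Delta\sqrt k\le4/5$ and $\Delta\ge1/(10\sqrt{k_*})$. Propositions~\ref{prop:high} and~\ref{prop:low} give
\[
R^*(T,d,2,m)\asymp T/\sqrt{k_*}=\max\{T^{3/4},T^{5/6}m^{-1/6}\}.
\]
Finally, for $2\le d\le k_*$ the same choice with $k=d-1$ gives a lower bound of order $\sqrt{dT}+d\sqrt{T/m}$. For $K=2$ this is within a factor $O(\log T)$ of \eqref{eq:up1}. \qed

\section{Proof of Theorem \ref{thm:gd}}\label{app:gd}
Steps 1 to 3 prove the lower bounds, and Step 4 proves the upper bounds. In Steps 1 to 3, $R$ is the worst-case regret of the given algorithm over instances with $d=K=2$. We write $b_1,b_2$ for the standard basis and $\theta_{n,1},\theta_{n,2}$ for the coordinates of $\theta_n$. Put
\[
s=\min\{1,\gamma T\},\qquad z=\frac s{400a\gamma}=\frac{\min\{1/\gamma,T\}}{400a}.
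\]

\subsection*{\underline{Step 1: The cost of noise and of the bonus}}
Suppose that $\theta^*=\mu b_1$, that $\cD_n=\{0\}$ for $n\le T/2$, and that all later actions lie in $\{0,\pm b_1\}$. Fix $n$, and let $\chi_k$ be the indicator of $x_{i_k}\ne0$. Unrolling \eqref{eq:gd} gives
\[
\theta_{n,1}=\sum_{k\le n}w_k\big(\mu+x_{i_k,1}\xi_{i_k}\big),\qquad
w_k=\gamma_k\chi_kP_k,\qquad P_k=\prod_{l=k+1}^n\big(1-\gamma_l(\chi_l+\lambda_l)\big).
\]
We have $0\le P_k\le1$ and $0\le w_k\le P_k-P_{k-1}$. So $\sum_{l\le k}w_l\le P_k$. If $w_k>0$, then $k>T/2$ and $P_k\le w_k/\gamma$. Therefore
\begin{equation}\label{eq:weights}
\sum_kw_k\le\min\{1,a\gamma T\}\le as,\qquad
\Big(\sum_kw_k\Big)^2\le2\sum_kw_k\sum_{l\le k}w_l\le\frac2\gamma\sum_kw_k^2 .
\end{equation}

\emph{Noise.} Let the bonus be symmetric. Take $\cD_n=\{\pm b_1\}$ for $n>T/2$, take $\mu=\sqrt{\gamma/8}$, and let the noise be uniform on $\{\pm1\}$. Condition on the drawn indices, which determine the $w_k$. The variables $x_{i,1}\xi_i$ for $i>T/2$ are then independent uniform signs, because $x_i$ is chosen before $\xi_i$ is generated.

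So $X=\sum_kw_kx_{i_k,1}\xi_{i_k}$ is a weighted sum of independent signs. Its variance $\varsigma^2$ is at least $\sum_kw_k^2$, since the weights are nonnegative. By \eqref{eq:weights}, $\mu\sum_kw_k\le\varsigma/2$. If $\varsigma>0$, then symmetry, the bound $\E X^4\le3\varsigma^4$ and the Paley--Zygmund inequality give $P(X<-\varsigma/2)\ge3/32$.

For $n\ge3T/4$ we have $\chi_n=1$, and hence $\varsigma>0$, with probability at least $1/3$. Thus $\theta_{n,1}<0$ with probability at least $1/32$. In that event round $n+1$ costs $2\mu$. Summing over $3T/4\le n<T$,
\begin{equation}\label{eq:noise}
R\ge T\mu/64\ge T\sqrt\gamma/182 .
\end{equation}

\emph{Bonus.} Use the LinUCB bonus. Take $\cD_n=\{0,b_1\}$ for $n>T/2$, no noise, and $\mu=-\min\{1,\kappa/(2as\sqrt T)\}$. If $\kappa>0$, then by \eqref{eq:weights} the index of $b_1$ is at least $\kappa/\sqrt{2T}-|\mu|as>0$. So $b_1$ is played in every round after $T/2$, and
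\begin{equation}\label{eq:bonus}
R\ge\frac T2\min\Big\{1,\frac{\kappa}{2as\sqrt T}\Big\}.
\end{equation}
For $\kappa=0$ this inequality is trivial.

\subsection*{\underline{Step 2: The cost of a late direction}}
Take $\theta^*=(1/4,3/4)$, no noise, and $\cD_n=\{b_1\}$ for $n\le3T/4$. Call a step of \eqref{eq:gd} \emph{old} if $x_{i_n}=b_1$, and \emph{new} otherwise. Let $Z_n$ be the number of new steps up to round $n$. We claim that, whatever the later action sets are,
\begin{equation}\label{eq:stuck}
n\ge3T/4\ \text{ and }\ Z_n\le z\quad\Longrightarrow\quad\theta_{n,1}-\theta_{n,2}\ge s/80 .
\end{equation}
To prove this, let $\Phi_n=\frac18-(\frac18-\theta_{n,1})_+-|\theta_{n,2}|$. Then $\Phi_n\le\theta_{n,1}-\theta_{n,2}$.

An old step moves the first coordinate towards $1/(4(1+\lambda_n))\ge1/8$, by a fraction $\gamma_n(1+\lambda_n)\in[\gamma_n,1]$ of the distance. So it multiplies $(\frac18-\theta_{n-1,1})_+$ by at most $1-\gamma_n$. It does not increase the absolute value of the second coordinate. Thus old steps never decrease $\Phi_n$. All steps up to round $3T/4$ are old, so
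\[
\Phi_{3T/4}\ge\tfrac18\big(1-e^{-\gamma T/4}\big)\ge s/40 .
\]
Every step satisfies $\|\theta_n-\theta^*\|\le(1-\gamma_n\lambda_n)\|\theta_{n-1}-\theta^*\|+\gamma_n\lambda_n$. Hence $\|\theta_n-\theta^*\|\le1$ throughout, and a new step has length at most $3a\gamma$. It lowers $\Phi_n$ by at most $3\sqrt2a\gamma\le5a\gamma$. Since $5a\gamma z=s/80$, this proves \eqref{eq:stuck}.

\emph{Any symmetric bonus.} Let the later action sets be $\{\pm(b_2-b_1)/2\}$, and put $L=\lfloor\sqrt{zT}/2\rfloor\le T/40$. Each of the first $L$ steps after round $3T/4$ is new with probability at most $2L/T$. So $\E Z_{3T/4+L}\le z/2$, and $Z_{3T/4+L}\le z$ with probability at least $1/2$. In that event, by \eqref{eq:stuck}, the first $L+1$ actions after round $3T/4$ are wrong. Each costs $1/2$, so
\begin{equation}\label{eq:lag}
R\ge\frac{\sqrt{zT}}8=\frac{\sqrt{T\min\{1/\gamma,T\}}}{160\sqrt a}.
\end{equation}

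\emph{The LinUCB bonus.} Let the later action sets be $\{b_1,b_2\}$, and put $N=1+(80a\kappa/s)^2$. Let $\tau$ be the first round with $Z_\tau>z$, or $\infty$ if there is none. Suppose that $b_2$ is played in a round $n\le\tau$, after $t$ earlier plays. By \eqref{eq:stuck} its bonus $\kappa_n/\sqrt{\rho_n+t}$ is at least $s/80$, so $t\le N-1$.

Thus $b_2$ is played at most $N$ times up to round $\tau$, and each step up to that round is new with conditional probability at most $2N/T$. Put $L=\lfloor\min\{Tz/(4N),T/8\}\rfloor$. Then $\E Z_{\min\{\tau,\,3T/4+L\}}\le2NL/T\le z/2$. So $\tau>3T/4+L$ with probability at least $1/2$. In that event, at least $L+1-N$ of the later rounds play $b_1$, at a cost of $1/2$ each. Hence
\begin{equation}\label{eq:starve}
R\ge\frac14\Big(\min\Big\{\frac{Tz}{4N},\frac T8\Big\}-N\Big).
\end{equation}

\subsection*{\underline{Step 3: Derivation of the lower bounds}}
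For (ii), use \eqref{eq:noise} if $\gamma\ge T^{-1/2}$, and \eqref{eq:lag} otherwise.

For (i), we may assume that $R\le T^{4/5}/(320a^2)$. Then \eqref{eq:noise} gives $\gamma\le T^{-2/5}$, so $z\ge T^{2/5}/(400a)$. Also \eqref{eq:bonus} gives $80a\kappa/s\le T^{3/10}$, so $N\le2T^{3/5}$. Substituting in \eqref{eq:starve},
\[
R\ge\frac14\Big(\frac{T^{4/5}}{3200a}-2T^{3/5}\Big).
\]
This is at least $c_aT^{4/5}$ for large $T$.

\subsection*{\underline{Step 4: Upper bounds}}
Put $\ell=1+\log T$ and $P=d\ell^2$. Then $\Lambda\ell\le P$ and $\sum_{n\le T}1/n\le\ell$. Take $\lambda_n=1/n$ and a constant step size $\gamma\le1/8$. Let $\E_n$ denote expectation over $i_n$, given the past and $(x_n,\xi_n)$. Define
\[
H_n=x_{i_n}x_{i_n}\tr+\frac In,\qquad G_n=\E_nH_n=\frac{A_n}n,\qquad\zeta_n=x_{i_n}\xi_{i_n}-\frac1n\sum_{i\le n}x_i\xi_i .
\]
Then $H_n^2\preceq2H_n$, $G_n^2\preceq2G_n$ and $\E_n\zeta_n=0$. Also $G_n\delta_n+\zeta_n=x_{i_n}\xi_{i_n}-\theta^*/n$. The error $e_n=\theta_n-\theta^*$ therefore satisfies
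\begin{equation}\label{eq:rec}
e_n=(I-\gamma H_n)e_{n-1}+\gamma(G_n\delta_n+\zeta_n).
\end{equation}
By \eqref{eq:full}, $\sum_{n\le T}\E\|\delta_n\|_{G_n}^2\le2\Lambda\ell\le2P$.

\emph{The LinUCB bonus.} Suppose that $\gamma\le1/(8d)$. Split $e_n=u_n+\nu_n$, where $u_0=-\theta^*$, $\nu_0=0$ and
\[
u_n=(I-\gamma H_n)u_{n-1}+\gamma G_n\delta_n,\qquad\nu_n=(I-\gamma H_n)\nu_{n-1}+\gamma\zeta_n .
\]
Expand the square in the first recursion and use $2u\tr G_n\delta_n\le\|u\|^2_{G_n}+\|\delta_n\|^2_{G_n}$. This gives
\[
\E_n\|u_n\|^2\le\|u_{n-1}\|^2-\gamma\|u_{n-1}\|_{G_n}^2+\gamma\|\delta_n\|^2_{G_n}+4\gamma^2\big(\|u_{n-1}\|_{G_n}^2+\|\delta_n\|_{G_n}^2\big).
\]
We sum over $n$, and use $4\gamma\le1/2$ and $A_{n-1}\preceq TG_n$, to obtain
\begin{equation}\label{eq:u}
\sum_{n\le T}\E\|u_{n-1}\|^2_{A_{n-1}}\le T\,(2/\gamma+6P).
\end{equation}

For $\nu_n$ we use the $A_n^{-1}$-norm, which can only shrink as data arrive. We have
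\[
\E_n\|\nu_n\|^2_{A_n^{-1}}=\|\nu_{n-1}\|^2_{A_n^{-1}}-\frac{2\gamma}n\|\nu_{n-1}\|^2+\gamma^2\,\E_n\|H_n\nu_{n-1}-\zeta_n\|^2_{A_n^{-1}} .
\]
Here $\E_n\|\zeta_n\|^2_{A_n^{-1}}\le\E_n\|x_{i_n}\|^2_{A_n^{-1}}\le d/n$. Also
\[
\E_n\|H_n\nu_{n-1}\|^2_{A_n^{-1}}\le\|\nu_{n-1}\|^2\,\E_n\operatorname{trace}(A_n^{-1}H_n^2)\le2d\|\nu_{n-1}\|^2/n .
\]
Since $4\gamma d\le1$, it follows that
\[
\E_n\|\nu_n\|^2_{A_n^{-1}}\le\|\nu_{n-1}\|^2_{A_{n-1}^{-1}}-\frac\gamma n\|\nu_{n-1}\|^2+\frac{2\gamma^2d}n .
\]
Thus $\sum_{n\le T}n^{-1}\E\|\nu_{n-1}\|^2\le2\gamma P$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:nu}
\sum_{n\le T}\E\|\nu_{n-1}\|\le T\sqrt{2\gamma P}.
\end{equation}

Take $\rho_n=1$ and $\kappa_n=\kappa$. If $\|u_{n-1}\|_{A_{n-1}}\le\kappa$, then $|x\tr e_{n-1}|\le B_n(x)+\|\nu_{n-1}\|$ for every action $x$. The regret of round $n$ is then at most $2B_n(x_n)+2\|\nu_{n-1}\|$. Otherwise it is at most $2$. Markov's inequality, \eqref{eq:full}, \eqref{eq:u} and \eqref{eq:nu} give
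\[
R_T\le2\kappa\sqrt{2TP}+2T\sqrt{2\gamma P}+\frac{2T}{\kappa^2}\Big(\frac2\gamma+6P\Big).
\]
Let $\varepsilon=(P^2/T)^{1/5}$. We may assume that $\varepsilon\le1$, since $R_T\le2T$ always holds. Take $\gamma=\varepsilon^2/(8P)$ and $\kappa^2=\varepsilon^2T/P$. Then $R_T\le48\varepsilon T=48d^{2/5}(T\ell)^{4/5}$.

\emph{The squared bonus.} Expand the square in \eqref{eq:rec} directly, and use $\|G_n\delta_n+\zeta_n\|\le2$. This gives
\[
\E_n\|e_n\|^2\le\|e_{n-1}\|^2-\gamma\|e_{n-1}\|^2_{G_n}+\gamma\|\delta_n\|^2_{G_n}+\gamma^2\big(4\|e_{n-1}\|^2_{G_n}+8\big).
\]
With $\gamma=1/(8\sqrt T)$ we obtain $\sum_{n\le T}\E\|e_{n-1}\|^2_{A_{n-1}}\le T(18\sqrt T+4P)$. We may assume that $P\le\sqrt T$, since otherwise the claim follows from $R_T\le2T$. Then \eqref{eq:greedy} with $\beta=T^{3/4}P^{-1/2}$ gives $R_T\le15\,T^{3/4}\sqrt P=15\sqrt d\,T^{3/4}\ell$. \qed

\end{document}
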